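\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{Universality of the value multifunction of continuous-time finite state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the set of equilibrium values of a continuous-time finite state mean field game can depend on the initial data when uniqueness is not assumed. A section of the value multifunction is obtained by letting the initial data depend continuously on a point of the $k$-dimensional cube and keeping $l$ coordinates of the value, normalized to lie in $[0,1]^l$. We prove that, up to appended zero coordinates, the sections are exactly the fixed point multifunctions of continuous families of self-maps of a cube of dimension $\max\{l,k+3\}$. Moreover, for given $k$ and $l$, all sections occur in a single game, along parallel affine slices of the simplex that have positive codimension. This game has two actions and constant rational transition rates, and its rewards are rational linear functions of the distribution that do not depend on the action. In particular, one such game contains the normalized value multifunctions of all games with a prescribed number of states.

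\medskip
\noindent\textbf{MSC Classification (2020):} 49N80, 91A16, 60J27, 34A36, 54H25.
\end{abstract}

\section{Introduction}
Mean field games, introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe Nash equilibria in infinite populations of small identical players. We consider the case where each player controls a continuous-time Markov chain with finitely many states on a finite time interval. A solution of the game then consists of a flow of distributions and a value function, linked by a forward-backward system of ordinary differential equations~\cite{GMS},~\cite{CF}.

For smooth data satisfying monotonicity and strong convexity conditions, the value is a regular function of the initial time and distribution, and it solves the master equation~\cite{BC},~\cite{CP}. In general there are several solutions, as the two-state models of~\cite{CDFP},~\cite{HL},~\cite{BZ} show. To treat this situation, Averboukh introduced the value multifunction~\cite{Av20}. In~\cite{Av21}, which is our starting point, he studied it for finite state games with an arbitrary compact control set, and he described the maximal value multifunction by means of a backward attainability set. Dynamic programming principles for sets of values were obtained by Iseri and Zhang~\cite{IZ} and by Averboukh and Mayorga~\cite{AM}. These results explain how the multifunction of a given game evolves in time. They do not say which dependences on the initial distribution are possible, or whether simple data force a simple dependence.

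We answer both questions for the sections of the maximal value multifunction. A section is obtained by letting the initial data depend continuously on $x\in[0,1]^k$ and keeping $l$ coordinates of the value, normalized to lie in $[0,1]^l$. We show that a multifunction is a section if and only if, after zero coordinates are appended, it is the set of fixed points of a continuous map of a cube of dimension $\max\{l,k+3\}$ that depends continuously on~$x$. The main point is that nothing is lost by restricting the data. For given $k$ and $l$, there is \emph{one} game, with two actions, constant rates and linear rewards, in which every section of every game occurs exactly. The section is selected by a single real number in the initial distribution. Thus a fixed finite table of rational numbers produces every nonempty compact subset of $[0,1]^l$ as a projected set of equilibrium values. A game of the same kind produces every continuous function $[0,1]^k\to[0,1]^l$ as the projected value of a unique equilibrium. The initial distributions involved lie in an affine subspace of positive codimension in the simplex. We claim nothing about generic data, and we do not try to minimize the number of states.

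The closest earlier results are the universality theorems for Nash equilibria of finite games due to Datta~\cite{Datta}, Levy~\cite{Levy}, and Vigeral and Viossat~\cite{VV}. There the realized sets are semialgebraic, and the game grows with the set. Mas-Colell~\cite{MC} realized arbitrary nonempty compact sets as sets of equilibrium prices, using preferences that depend on the set. Yardim, Goldman and He~\cite{YGH} proved that the approximate solution of discrete-time mean field games with linear rewards is PPAD-complete. In discrete time, however, a game with finitely many states, actions and periods and with polynomial data has a semialgebraic value multifunction, by the Tarski--Seidenberg theorem. So our result has no analogue there. In spirit it is close to the universal differential equations of Rubel~\cite{Rubel} and of Bournez and Pouly~\cite{BP}, whose solutions approximate all continuous functions.

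The proof uses several known ideas. Players serve as gates, as in~\cite{DGP}. A Turing machine is represented by a piecewise affine map~\cite{Moore},~\cite{KCG}, is made reversible by Bennett's method~\cite{Bennett}, and performs infinitely many steps in finite time, as in the work of Asarin and Maler~\cite{AsM}. The steps are timed by a self-similar motion of the kind studied in the theory of chattering control~\cite{ZB}. The difficulty specific to our setting is that the players respond to discounted future rewards, so a decision acts only on the second derivatives of the switching functions. Moreover, all solutions of the resulting forward-backward system have to be identified.

The text is arranged as follows. Section~\ref{sect:setting} contains the definitions and the main results. In Section~\ref{sect:relay} we rewrite a class of games as relay systems. In Section~\ref{sect:program} we encode the signs of a continuous function in one number, which is read by a fixed program. Section~\ref{sect:execution} shows that a relay system can repeat this program infinitely often before the terminal time. The universal game is assembled in Section~\ref{sect:game}, and the sections are characterized in Section~\ref{sect:dependence}. A topological statement needed there is proved in the Appendix.

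\section{Problem setting}\label{sect:setting}
In this section we recall the framework of~\cite{Av21} and state the results.

\subsection{Solutions and the value multifunction}
The state space is $\{1,\ldots,d\}$, and $\Sigma^d$ is the simplex of probability row-vectors. A \emph{game} is given by a horizon $T$, a control set $U$, Kolmogorov matrices $Q(t,m,u)$, a running reward $g(t,i,m,u)$ and a terminal reward $\sigma(i,m)$. We always assume the following.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space.
\item $Q$, $g$ and $\sigma$ are continuous.
\item $Q$ and $g$ are Lipschitz in $m$, uniformly in $t$ and $u$.
\end{enumerate}
The Hamiltonian $H=(H_i)_{i=1}^d$ is
\begin{equation}\label{eq:H}
H_i(t,m,\phi)\triangleq\max_{u\in U}\Bigl[\sum_{j=1}^dQ_{i,j}(t,m,u)\phi_j+g(t,i,m,u)\Bigr].
\end{equation}
A relaxed strategy is a $d$-tuple $\nu(\cdot)$ of weakly measurable maps from the time interval to the probabilities on $U$. We put $\mathcal{Q}_{i,j}(t,m,\nu)\triangleq\int_UQ_{i,j}(t,m,u)\nu_i(du)$.

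\begin{definition}
A pair of absolutely continuous functions $(\phi,m):[t_0,T]\to\R^d\times\Sigma^d$ is a \emph{solution} with initial data $(t_0,m_0)$ if there is a relaxed strategy $\nu(\cdot)$ such that
\begin{align}
\dot m(t)&=m(t)\mathcal{Q}(t,m(t),\nu(t)), & m(t_0)&=m_0,\label{eq:K}\\
\dot\phi(t)&=-H(t,m(t),\phi(t)), & \phi_i(T)&=\sigma(i,m(T)),\label{eq:B}
\end{align}
and, for each $i$ and a.e.\ $t$, the measure $\nu_i(t)$ is concentrated on the maximizers in~(\ref{eq:H}) at $(t,m(t),\phi(t))$.
\end{definition}

The \emph{maximal value multifunction} $\mathcal{W}$ assigns to $(t_0,m_0)$ the set of vectors $\phi(t_0)$ over all solutions with these initial data. We denote its projection onto the first $l$ coordinates by $\mathcal{W}^l$. Throughout, $I\triangleq[0,1]$, and $k\geq0$ and $l\geq1$ are integers.

\begin{definition}
A multifunction $F:I^k\rightrightarrows I^l$ is a \emph{section} if there are a game and a continuous map $x\mapsto(t_0(x),m_0(x))$ such that $F(x)=\mathcal{W}^l(t_0(x),m_0(x))$ for all $x\in I^k$.
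\end{definition}

The requirement that the values lie in $I^l$ is only a normalization. Indeed, $\mathcal{W}$ is bounded, and replacing $(g,\sigma)$ with $(cg,c\sigma+c')$, where $c>0$, replaces each $\phi_i$ with $c\phi_i+c'$.

\subsection{Main results}
\begin{definition}
A game is \emph{elementary} if $U=\{0,1\}$, the matrix $Q$ depends only on $u$,
\[g(t,i,m,u)=\sum_{j=1}^dA_{i,j}m_j,\qquad\sigma(i,m)=\sum_{j=1}^dB_{i,j}m_j,\]
and $T$ and all entries of $Q(0)$, $Q(1)$, $A$, $B$ are rational.
\end{definition}

We write $\Fix f(x,\cdot)\triangleq\{y:f(x,y)=y\}$. An affine map is called rational if its coefficients are rational. A function on a cube is \emph{computable} if some algorithm, given $N$, returns a polynomial map with rational coefficients that approximates it uniformly within $2^{-N}$.

\begin{theorem}\label{th:universal}
For every $k$ and $l$ there exist an elementary game $\Gamma_{k,l}$ and a rational affine map $\iota$ from $I\times I^k$ into the relative interior of its simplex with the following property. For every continuous $f:I^k\times I^l\to I^l$ there is $\xi\in I$ such that, for each $x\in I^k$, the map
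\[(\phi(\cdot),m(\cdot))\mapsto(\phi_1(0),\ldots,\phi_l(0))\]
is a bijection from the set of solutions with initial data $(0,\iota(\xi,x))$ onto $\Fix f(x,\cdot)$. If $f$ is computable, then $\xi$ can be chosen rational and can be computed from an algorithm for~$f$.
\end{theorem}

\begin{theorem}\label{th:sections}
For every $k$ and $l$ there exist an elementary game $\Gamma^*_{k,l}$, with maximal value multifunction $\mathcal{W}_*$, and a rational affine map $\iota$ from $I\times I^k$ into its simplex such that the following statements are equivalent for every $F:I^k\rightrightarrows I^l$.
\begin{enumerate}[label=(\roman*)]
\item $F$ is a section.
\item For $L\triangleq\max\{l,k+3\}$, there is a continuous $f:I^k\times[-1,2]^L\to[-1,2]^L$ such that $\Fix f(x,\cdot)=F(x)\times\{0\}^{L-l}$ for all $x\in I^k$.
\item There is $\xi\in I$ such that $F(x)=\mathcal{W}_*^l(0,\iota(\xi,x))$ for all $x\in I^k$.
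\end{enumerate}
\end{theorem}

\section{Relay system reformulation}\label{sect:relay}
Here we introduce the systems in which the construction takes place and show that they are elementary games.

Let $\zeta=(\xi,x)\in I^{k+1}$ be a parameter, and let $\mathcal{G}$ be a finite set whose elements are called \emph{gates}. Each gate $\gamma$ has a measurable control $u_\gamma:[0,3]\to I$ and an \emph{output}
\[Y_\gamma(t)\triangleq\int_0^t(t-s)u_\gamma(s)\,ds,\]
so that $\ddot Y_\gamma=u_\gamma$. Controls that agree a.e.\ are identified. A \emph{signal} is a formal linear combination, with rational coefficients, of $1$, $t$, $t^2$, the coordinates of $\zeta$ and the outputs $Y_\gamma$. Once $\zeta$ and the controls are given, a signal is a $C^1$ function of time. An \emph{extended signal} may also contain the derivatives $\dot Y_\gamma$.

\begin{definition}
A \emph{relay system} assigns two extended signals $G_\gamma$, $S_\gamma$ to each gate $\gamma$. The switching function $p_\gamma$ is the solution of
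\begin{equation}\label{eq:p}
\dot p_\gamma=\tfrac14p_\gamma-G_\gamma,\qquad p_\gamma(3)=S_\gamma(3).
\end{equation}
A \emph{run} is a family of controls such that, for every $\gamma$,
\begin{equation}\label{eq:rule}
u_\gamma=1\ \text{ a.e.\ on }\{p_\gamma>0\},\qquad u_\gamma=0\ \text{ a.e.\ on }\{p_\gamma<0\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:game}
Let a relay system and extended signals $O_1,\ldots,O_l$ be given. There exist an elementary game with $T=3$ and a rational affine map $\iota$ from $I^{k+1}$ into the relative interior of its simplex such that, for each $\zeta$, the solutions with initial data $(0,\iota(\zeta))$ are in one-to-one correspondence with the runs. Under this correspondence, $\phi_i(0)=e^{-3/8}O_i(3)$ for $i=1,\ldots,l$.
\end{proposition}
\begin{proof}
The game has absorbing states $1,\ldots,l$ and $o$, three states $a_\gamma,b_\gamma,c_\gamma$ for each $\gamma\in\mathcal{G}\cup\{*\}$, and a state $r_j$ for each coordinate of $\zeta$. Every nonabsorbing state is left at the rate $\lambda\triangleq1/8$. The transitions
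\[a_*\to b_*,\qquad b_\gamma\to c_\gamma\to o,\qquad r_j\to o\]
do not depend on the action. For $\gamma\in\mathcal{G}$, a player leaving $a_\gamma$ moves to $b_\gamma$ under action $1$ and to $o$ under action~$0$.

Let $d$ be the number of states and $\mu\triangleq1/(2d)$. The distribution $\iota(\zeta)$ gives the mass $\mu(1+\zeta_j)$ to $r_j$, the mass $\mu$ to every other state except $o$, and the remaining positive mass to $o$. Given a relaxed strategy, let $u_\gamma(t)$ be the probability of action $1$ in the state $a_\gamma$. By~(\ref{eq:K}), the vector $n(t)\triangleq e^{\lambda t}m(t)/\mu$ satisfies
\begin{gather*}
n_{a_*}=1,\qquad n_{b_*}=1+\lambda t,\qquad n_{c_*}=1+\lambda t+\lambda^2t^2/2,\qquad n_{r_j}=1+\zeta_j,\\
n_{a_\gamma}=1,\qquad n_{b_\gamma}=1+\lambda\dot Y_\gamma,\qquad n_{c_\gamma}=1+\lambda t+\lambda^2Y_\gamma\qquad(\gamma\in\mathcal{G}).
\end{gather*}
Hence, for every extended signal $S$, there is a rational linear form $\widehat S$ such that $\widehat S(m(t))=e^{-\lambda t}S(t)$ for all $t$, all $\zeta$ and all strategies.

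For $\gamma\in\mathcal{G}$, give the state $b_\gamma$ the running reward $\widehat G_\gamma$ and the terminal reward $\widehat S_\gamma$. Give each state $i\leq l$ the terminal reward $\widehat O_i$. All other rewards are zero. Equation~(\ref{eq:B}) yields $\phi_o=\phi_{c_\gamma}=0$, $\phi_i\equiv e^{-3\lambda}O_i(3)$ and
\[\dot\phi_{b_\gamma}=\lambda\phi_{b_\gamma}-e^{-\lambda t}G_\gamma,\qquad\phi_{b_\gamma}(3)=e^{-3\lambda}S_\gamma(3).\]
Thus $\phi_{b_\gamma}=e^{-\lambda t}p_\gamma$. In the state $a_\gamma$, the bracket in~(\ref{eq:H}) for action $1$ minus the bracket for action $0$ equals $\lambda\phi_{b_\gamma}$. In the remaining states the two actions coincide. So the strategy is optimal if and only if~(\ref{eq:rule}) holds. Finally, the controls $u_\gamma$ determine $(\phi,m)$, and $m$ determines the outputs and therefore the controls.
\end{proof}

We say that a gate is \emph{driven} by a signal $s$ if $G_\gamma=s/4-\dot s$ and $S_\gamma=s$. Here $\dot s$ is an extended signal, and~(\ref{eq:p}) gives $p_\gamma=s$ for all controls. The switching function of such a gate therefore depends only on the past. A driven gate is \emph{tangent} at time $t$ if $s(t)=\dot s(t)=0$.

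\begin{lemma}\label{lm:unique}
Let $\mathcal{G}'$ be a set of driven gates, and fix $\zeta$ and the controls of all other gates. Suppose that $\bar u=(\bar u_\gamma)_{\gamma\in\mathcal{G}'}$ satisfies~(\ref{eq:rule}) for $\gamma\in\mathcal{G}'$ and that, along $\bar u$,
\begin{enumerate}[label=(\alph*)]
\item each driving signal has at most countably many zeros;
\item at each $t<3$, either no gate of $\mathcal{G}'$ is tangent, or exactly one is tangent and its driving signal does not contain its own output.
\end{enumerate}
Then no other controls satisfy~(\ref{eq:rule}) for all $\gamma\in\mathcal{G}'$.
\end{lemma}
\begin{proof}
Let $u$ also satisfy~(\ref{eq:rule}), and let $r$ be the largest time such that $u=\bar u$ a.e.\ on $[0,r]$. Assume that $r<3$. Each signal has the same value and the same derivative at $r$ along $u$ and along $\bar u$. If a gate is not tangent at $r$, its driving signal therefore has the same nonzero sign along both families on some interval $(r,r+\varepsilon)$, and its two controls agree there. If a gate is tangent, then by (b) its driving signal is the same along both families on this interval. By (a) its two controls agree there as well. This contradicts the choice of $r$.
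\end{proof}

\section{Encoding a continuous function}\label{sect:program}
This section concerns discrete time only. Its basic operation is chosen so that two gates can perform it exactly. Put
\[h(\tau)\triangleq\begin{cases}\tau^2,&|\tau|\leq1,\\2|\tau|-1,&|\tau|\geq1,\end{cases}\qquad
w(a)\triangleq\begin{cases}0,&a\leq0,\\\sqrt a,&0\leq a\leq1,\\(a+1)/2,&a\geq1.\end{cases}\]
The function $h$ is $C^1$, the function $w$ is continuous, $w(a)\geq a/2$, and
\begin{equation}\label{eq:hw}
h(\tau)<a\iff|\tau|<w(a).
\end{equation}

Consider finitely many real \emph{registers} $z=(z_1,z_2,\ldots)$ and \emph{accumulators} $\omega=(\omega_1,\ldots,\omega_l)$. An \emph{instruction} adds $c\,w(\ell(z))$ to one register or accumulator, called its target. Here $c$ is rational, and $\ell$ is a rational affine function of the registers that does not involve the target. A \emph{program} is a finite list of instructions. Its total effect has the form
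\[(z,\omega)\mapsto(\Pi(z),\,\omega+\Psi(z))\]
with continuous $\Pi$ and $\Psi$. Below, $\|\cdot\|$ is the maximum norm.

\begin{proposition}\label{prop:program}
For all $n,l\geq1$ there exist a program and a constant $M\geq1$ with the following property. For every continuous $v:I^n\to\R^l$ there is $\xi\in I$ such that, for each $\eta\in I^n$, the sequence
\begin{equation}\label{eq:orbit}
z^0\triangleq(\xi,\eta,0,\ldots,0),\qquad z^{N+1}\triangleq4\Pi(z^N)
\end{equation}
satisfies $\|z^N\|\leq M$ for all $N$, and
\begin{equation}\label{eq:sign}
\sgn\sum_{N=0}^\infty4^{-N}\Psi_i(z^N)=\sgn v_i(\eta),\qquad i=1,\ldots,l,
\end{equation}
where $\sgn0=0$. If $v$ is computable, then $\xi$ can be chosen rational and can be computed from an algorithm for $v$.
\end{proposition}
\begin{proof}
\emph{Step 1: records.} A \emph{record} is a tuple $(i,\varepsilon,\bar\eta,\rho)$, where $i\leq l$, $\varepsilon=\pm1$, and $\rho\in(0,1)$ and the coordinates of $\bar\eta\in[0,1)^n$ are triadic rationals. A record is \emph{valid} if $\varepsilon v_i>0$ on the set $\{\eta\in I^n:\sum_j|\eta_j-\bar\eta_j|\leq2\rho\}$. Put
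\[\beta(\eta,\bar\eta,\rho)\triangleq w\Bigl(\rho-\sum_{j=1}^n\bigl[w(\eta_j-\bar\eta_j)+w(\bar\eta_j-\eta_j)\bigr]\Bigr)\geq0.\]
Then
\begin{equation}\label{eq:records}
\varepsilon v_i(\eta)>0\iff\beta(\eta,\bar\eta,\rho)>0\text{ for some valid record }(i,\varepsilon,\bar\eta,\rho).
\end{equation}
Indeed, $\beta>0$ implies $\sum_j|\eta_j-\bar\eta_j|<2\rho$. Conversely, if $\varepsilon v_i(\eta)>0$, choose first a small $\rho$ and then $\bar\eta$ sufficiently close to $\eta$.

\emph{Step 2: a machine that lists the valid records.} We use a machine with finitely many control states $0,1,\ldots$ and finitely many stacks, each holding an infinite binary sequence. A control state prescribes one of two operations. The machine either pushes a given bit onto a given stack and passes to a given state, or pops a given stack and passes to a state determined by the popped bit. Two stacks represent a tape, so such machines simulate Turing machines with an infinite input.

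The \emph{code} of a stack $(b_1,b_2,\ldots)$ is $\sum_j2b_j3^{-j}$. Every triadic rational in $[0,1)$ is the half-sum of the codes of two stacks containing finitely many ones, because every ternary digit is the sum of two bits.

Fix a machine that never stops and works as follows. It starts in the state $0$, with its input in the first stack and zeros in the others. It reads a prefix $1^j0$ of the input and simulates the $j$-th oracle Turing machine, using the rest of the input as the oracle. If the simulated machine halts, it idles. Whenever the simulated machine prints a record $(i,\varepsilon,\bar\eta,\rho)$, our machine \emph{announces} it. This means that it represents $\bar\eta_1,\ldots,\bar\eta_n,\rho$ as half-sums of the codes of designated pairs of stacks and then visits a control state reserved for $(i,\varepsilon)$. The reserved states are visited at no other time.

For every $v$ there is an input for which the announced records are exactly the valid ones: take the indicator of the set of valid records as the oracle. Let $\xi$ be the code of this input. If $v$ is computable, the valid records can be enumerated without an oracle, uniformly in an algorithm for $v$. In that case we take the zero oracle, and $\xi$ is a rational number computed from this algorithm.

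\emph{Step 3: an injective piecewise affine map.} Let the vector $\chi$ consist of the code of the first stack, the point $\eta$, the other codes, the number of the control state, and an additional coordinate $s_0\in I$. Initially $\chi=(\xi,\eta,0,\ldots,0)$. Number the transitions of the machine by $\tau=0,\ldots,R_0-1$, with one transition for each pushing state and two for each popping state.

Transition $\tau$ applies on a closed rational box $P_\tau$. In this box the control coordinate is fixed, the code of the popped stack (if any) lies in $[0,1/3]$ or in $[2/3,1]$, and the other coordinates lie in $I$. The boxes are pairwise disjoint. Define $\Lambda$ on $P_\tau$ as follows. It changes one code by $s\mapsto(s+2b)/3$ or by $s\mapsto3s-2b$, according as the bit $b$ is pushed or popped. It shifts the control coordinate to its new value, and it sends $s_0$ to $(2\tau+s_0)/(2R_0)$. The last rule makes the boxes $\Lambda(P_\tau)$ pairwise disjoint. Hence $\Lambda$ is injective, and $\Lambda^{-1}$ is rational affine on each of these boxes. The orbit of the initial vector follows the computation and stays in $\bigcup_\tau P_\tau$.

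\emph{Step 4: expressions.} An \emph{expression} is a function obtained from the coordinates by finitely many rational affine combinations and applications of $w$. A function that is rational affine on each of finitely many disjoint compact rational boxes agrees on their union with an expression. To see this, let $P=\prod_j[a_j,b_j]$ be one of the boxes, and let $\ell$ be the affine function on it. The expression
\[D_P(\chi)\triangleq\sum_j\bigl[w(\chi_j-b_j)+w(a_j-\chi_j)\bigr]\]
vanishes on $P$ and has a positive minimum on the other boxes. If the integer $M'$ and then the integer $K'$ are large enough, the expression
\[2w(\ell+M'-K'D_P)-2w(M'-K'D_P)\]
equals $\ell$ on $P$ and vanishes on the other boxes. It remains to sum over the boxes.

In particular, the coordinates of $\Lambda$ and $\Lambda^{-1}$ are given by expressions. Let $\bar\eta(\chi)$ and $\rho(\chi)$ be the half-sums of the codes of the designated stacks. Let $\rho_{i,\varepsilon}$ equal $\rho$ on the boxes of the state reserved for $(i,\varepsilon)$ and zero on the other boxes. Then
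\[\psi_i(\chi)\triangleq\beta\bigl(\eta,\bar\eta(\chi),\rho_{i,1}(\chi)\bigr)-\beta\bigl(\eta,\bar\eta(\chi),\rho_{i,-1}(\chi)\bigr)\]
is also given by an expression. It equals $\varepsilon\beta(\eta,\bar\eta,\rho)$ when a record $(i,\varepsilon,\bar\eta,\rho)$ is announced, and it equals zero at all other steps.

\emph{Step 5: the program.} On any bounded set of register contents, a program can add an expression to a target that does not occur in it. The program first computes the successive $w$-terms in scratch registers, which initially contain zero. It then adds the final affine combination $\ell$ to the target in the form $2w(\ell+M')-2w(M')$, with $M'$ large. Finally, it subtracts the $w$-terms in reverse order, which clears the scratch registers.

Take the registers $\chi$, a second group $\chi'$ of the same size, and the scratch registers. Perform the operations
\begin{gather*}
\omega\leftarrow\omega+\psi(\chi),\qquad\chi'\leftarrow\chi'+\Lambda(\chi),\qquad\chi\leftarrow\chi-\Lambda^{-1}(\chi'),\\
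\chi\leftarrow\chi+\chi'/4,\qquad\chi'\leftarrow\chi'-4\chi
\end{gather*}
in this order, coordinate by coordinate. For $\chi\in\bigcup_\tau P_\tau$ we obtain $4\Pi(\chi,0,0)=(\Lambda(\chi),0,0)$ and $\Psi(\chi,0,0)=\psi(\chi)$. Thus the sequence~(\ref{eq:orbit}) follows the computation and is bounded by a constant that depends only on the machine. Equality~(\ref{eq:sign}) now follows from~(\ref{eq:records}).
\end{proof}

\section{Execution of a program in finite time}\label{sect:execution}
We now construct driven gates that apply a program once on each of the intervals
\[[t_N,t_{N+1}],\qquad t_N\triangleq3-2^{1-N},\quad N\geq0.\]
The first interval is $[1,2]$, and the map $t\mapsto(t+3)/2$ sends each interval onto the next one. The data of the program are the parameter $(\xi,x)$ and the switching times of $l$ \emph{input gates} $\gamma_1,\ldots,\gamma_l$. The switching functions of the input gates will be specified in Section~\ref{sect:game}.

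\begin{proposition}\label{prop:execution}
Let a program with at least $1+k+l$ registers and a constant $M\geq1$ be given. One can add finitely many driven gates to the input gates and choose signals $\Omega_1,\ldots,\Omega_l$ so that the following holds. Suppose that $u_{\gamma_i}=\mathbf{1}_{[0,\theta_i)}$ with $\theta\in[0,1/2]^l$, and that the sequence~(\ref{eq:orbit}) with $\eta=(x,\theta)$ satisfies $\|z^N\|\leq M$ for all $N$. Then exactly one family of controls of the added gates satisfies~(\ref{eq:rule}) for these gates, and along it
\[\Omega_i(3)=\sum_{N=0}^\infty4^{-N}\Psi_i(z^N),\qquad i=1,\ldots,l.\]
\end{proposition}

The proof needs a clock, which is provided by the next lemma. A \emph{spline} is a $C^1$ piecewise quadratic function with finitely many rational knots and with rational coefficients. A \emph{waveform} is a $C^1$ function $W$ on $[0,3)$ that is a spline on $[0,2]$ and satisfies
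\begin{equation}\label{eq:similar}
W\bigl((t+3)/2\bigr)=W(t)/4
\end{equation}
for $t\in[1,3)$.

\begin{lemma}\label{lm:clock}
For every finite family of waveforms there are finitely many gates, driven by signals that contain only $1$, $t$ and the outputs of these gates, and a run of these gates with the following properties. All zeros of the driving signals in $[0,3)$ are simple, and each of the given waveforms coincides on $[0,3)$ with a signal formed from $1$, $t$, $t^2$ and these outputs.
\end{lemma}
\begin{proof}
Choose rational points $1=r_0<\ldots<r_J=2$, with $J\geq3$, that include all knots of the waveforms in $[1,2]$. Define $r_n$ for all $n\in\mathbb{Z}$ by $r_{n+J}=(r_n+3)/2$. The cells $[r_n,r_{n+1}]$ cover $(-\infty,3)$. Denote their lengths by $\delta_n$.

Fix $j\in\{0,\ldots,J-1\}$. Put $\beta_j\triangleq\delta_j$, and put $\beta_n\triangleq-\delta_n$ for the other $n\in\{j-1,\ldots,j+J-2\}$. Extend this sequence to $\mathbb{Z}$ by $\beta_{n+J}=\beta_n/4$. Define
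\begin{gather*}
\alpha_n\triangleq\frac{\delta_n\beta_{n-1}+\delta_{n-1}\beta_n}{\delta_{n-1}+\delta_n},\\
C_j(r_n+s\delta_n)\triangleq\alpha_n(1-s)^2+2\beta_ns(1-s)+\alpha_{n+1}s^2,\qquad s\in I.
\end{gather*}
Both one-sided derivatives of $C_j$ at $r_n$ equal $2(\beta_n-\beta_{n-1})/(\delta_{n-1}+\delta_n)$. So $C_j$ is $C^1$, and it satisfies~(\ref{eq:similar}) for all $t<3$. Further, $\alpha_n=0$ for $n\equiv j,j+1\pmod J$, and $\alpha_n<0$ for the other $n$. Hence $C_j$ is positive inside the cells with $n\equiv j$, has simple zeros at their endpoints, and is negative elsewhere.

By~(\ref{eq:similar}), the second derivative of $C_j$ takes one rational value $c_{j,i}$ on all cells with $n\equiv i$. Introduce gates $0,\ldots,J-1$, and drive gate $j$ by the signal
\[C_j(0)+\dot C_j(0)t+\sum_ic_{j,i}Y_i.\]
Let the control of each gate $i$ be the indicator of the union of the cells with $n\equiv i$. Then the driving signal of gate $j$ equals $C_j$, so these controls form a run.

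Let $W$ be one of the waveforms, and let $c_i$ be its second derivative on $(r_i,r_{i+1})$. The function $W-\sum_ic_iY_i$ is $C^1$, is a spline on $[0,1]$, and is affine on $[1,3)$. It is therefore a rational linear combination of $1$, $t$, $t^2$ and finitely many functions $(t-r)_+^2$ with rational $r\in(0,1]$. Each of the latter is twice the output of an additional gate driven by $t-r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:execution}]
\emph{Loading the data.} We have $t^2-2Y_{\gamma_i}=(t-\theta_i)_+^2$. Add a gate driven by $t^2-2Y_{\gamma_i}-1/4$. This signal has a single simple zero, and the output of the new gate is $Y_i'=\frac12(t-\theta_i-\frac12)_+^2$. The signal
\[\Theta_i\triangleq t-\tfrac14-(t^2-2Y_{\gamma_i})+2Y_i'\]
increases from $-1/4$ to $\theta_i$ on $[0,\theta_i+1/2]$ and is constant afterwards. Hence the vector of signals $Z^0\triangleq(\xi,x,\Theta,0,\ldots,0)$ satisfies $\|Z^0(t)\|\leq1$ for all $t$, and $Z^0(t)=z^0$ for $t\geq1$.

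\emph{Gates for the instructions.} Suppose that the $j$-th instruction, $j=1,\ldots,R$, adds $c_jw(\ell_j(z))$ to its target. Write $\ell_j=\ell_j^0+\ell_j'$, where $\ell_j^0$ is constant and $\ell_j'$ is linear. Let $M_1\geq M$ bound all register contents that occur when the program is applied to a vector with $\|z\|\leq M$. Choose a rational $M_2$ such that $|\ell_j'(z)|<M_2$ for all $j$ whenever $\|z\|\leq M_1$.

Divide $[1,2]$ into $2R$ slots of length $\Delta\triangleq1/(2R)$. Let $\tau_j^+$ and $\tau_j^-=\tau_j^++\Delta$ be the midpoints of slots $2j-1$ and $2j$. Choose a rational $K>0$ such that
\begin{equation}\label{eq:Kbig}
\ell_j^0-h(K\Delta/4)<-M_2,\qquad j=1,\ldots,R.
\end{equation}
Let $W_j^\pm$ be a waveform such that
\[W_j^\pm(\tau)=\ell_j^0-h\bigl(K(\tau-\tau_j^\pm)\bigr)\quad\text{in the \emph{window} }|\tau-\tau_j^\pm|\leq\Delta/4,\]
and $W_j^\pm<-M_2$ on the rest of $[0,2]$. To obtain it, take the constant $-8M_2$ on $[0,1]$, prescribe the value $-2M_2$ and zero slope at $\tau=2$, and fill the two remaining gaps with splines that stay below $-M_2$. This is possible because, by~(\ref{eq:Kbig}), all values at the ends of the gaps are below $-M_2$.

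Add the gates of Lemma~\ref{lm:clock}, so that each $W_j^\pm$ is represented by a signal. For each instruction add two gates $(j,+)$ and $(j,-)$, with outputs $Y_j^+$ and $Y_j^-$. Define the vectors of signals $Z$ and $\Omega$ by starting from $Z^0$ and $0$, respectively, and adding
\[\frac{c_jK}{2\Delta}\,(Y_j^+-Y_j^-)\]
to the coordinate of the target of the $j$-th instruction, for every $j$. Drive the gate $(j,\pm)$ by
\[s_j^\pm\triangleq\ell_j'(Z)+W_j^\pm.\]
Since $\ell_j$ does not involve its target, this signal contains neither $Y_j^+$ nor $Y_j^-$.

\emph{A solution.} Give the clock and the loading gates the controls described above. On $[t_N,t_{N+1}]$ use the local time $\tau\triangleq1+2^N(t-t_N)\in[1,2]$. In this variable the second derivative of $4^NY_j^\pm$ is the control of the gate, and $4^NW_j^\pm(t)=W_j^\pm(\tau)$.

Let $a_{N,j}$ be the value of $\ell_j$ at the $j$-th instruction when the program is applied to $z^N$. Let the control of $(j,\pm)$ be zero on $[0,1]$, and on $[t_N,t_{N+1}]$ let it be the indicator of the set
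\begin{equation}\label{eq:pulse}
|\tau-\tau_j^\pm|<w(a_{N,j})/K.
\end{equation}
By~(\ref{eq:Kbig}) we have $a_{N,j}<h(K\Delta/4)$, so this pulse lies in its window.

The two pulses of the $j$-th instruction have the same length $2w(a_{N,j})/K$, and the second is delayed by $\Delta$. Consequently, $4^N(Y_j^+-Y_j^-)$ increases monotonically by $2\Delta w(a_{N,j})/K$ during slots $2j-1$ and $2j$, and its derivative vanishes in the other slots. During these two slots, therefore, the target coordinate of $4^N(Z,\Omega)$ changes monotonically by $c_jw(a_{N,j})$, while the other coordinates are constant. This is exactly the effect of the instruction. Induction on $N$ and $j$ gives
\[4^NZ(t_N)=z^N,\qquad\Omega(t_{N+1})-\Omega(t_N)=4^{-N}\Psi(z^N),\]
and $\|4^NZ\|\leq M_1$ on $[t_N,t_{N+1}]$. Since $\Omega(1)=0$ and $\Omega$ is continuous on $[0,3]$, we obtain the formula for $\Omega(3)$.

By the choice of $M_2$, the signal $s_j^\pm$ is negative on $[0,1]$ and outside its windows. In its window on $[t_N,t_{N+1}]$ we have
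\[4^Ns_j^\pm=a_{N,j}-h\bigl(K(\tau-\tau_j^\pm)\bigr).\]
By~(\ref{eq:hw}), this is positive exactly on the set~(\ref{eq:pulse}). Thus~(\ref{eq:rule}) holds.

\emph{Uniqueness.} The driving signals of the clock and of the loading gates have only simple zeros in $[0,3)$. Each $s_j^\pm$ has at most two zeros in each of its windows and none elsewhere in $[0,3)$. The windows are pairwise disjoint, so at most one gate is tangent at any time $t<3$, and its signal does not contain its own output. Lemma~\ref{lm:unique} completes the proof.
\end{proof}

\section{Construction of the universal game}\label{sect:game}
It remains to specify the input gates. They are the only gates whose switching functions depend on the future. Their switching times serve as a guess of a fixed point, and the terminal reward makes this guess optimal only if the computation confirms it.

\begin{proof}[Proof of Theorem~\ref{th:universal}]
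Apply Proposition~\ref{prop:execution} to the program and the constant given by Proposition~\ref{prop:program} for $n=k+l$. All outputs lie in $[0,9/2]$. Hence there is an integer $M_0$ such that $|\Omega_i(3)|<M_0$ for all $i$ and all controls. Add a gate driven by $t-1/4$, and let the signal $E$ be $32M_0$ times its output. In every run,
\[E(t)=16M_0\,(t-\tfrac14)_+^2.\]
Write $X_i\triangleq\dot Y_{\gamma_i}$ and define
\[G_{\gamma_i}\triangleq1+\dot E-\tfrac14(t-X_i+E),\qquad S_{\gamma_i}\triangleq X_i-t-E+\Omega_i,\qquad O_i\triangleq8X_i.\]
Let $\Gamma_{k,l}$ and $\iota$ be given by Proposition~\ref{prop:game}. They depend only on $k$ and $l$.

First we rewrite~(\ref{eq:rule}) for the input gates. Since $X_i\geq0$ and $\dot E\geq E/4$ on $[0,3]$, we have $G_{\gamma_i}\geq1/4$. By~(\ref{eq:p}), the function $e^{-t/4}p_{\gamma_i}(t)$ is strictly decreasing. Therefore~(\ref{eq:rule}) holds for $\gamma_i$ if and only if $u_{\gamma_i}=\mathbf{1}_{[0,\theta_i)}$ for some $\theta_i\in[0,3]$ such that
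\begin{equation}\label{eq:compl}
p_{\gamma_i}(\theta_i)\geq0\ \text{ if }\theta_i>0,\qquad p_{\gamma_i}(\theta_i)\leq0\ \text{ if }\theta_i<3.
\end{equation}
For a control of this form, $X_i=\theta_i$ on $[\theta_i,3]$. Substitution into~(\ref{eq:p}) shows that on this interval
\[p_{\gamma_i}(t)=\theta_i-t-E(t)+e^{(t-3)/4}\,\Omega_i(3).\]
In particular,
\begin{equation}\label{eq:ptheta}
p_{\gamma_i}(\theta_i)=e^{(\theta_i-3)/4}\,\Omega_i(3)-E(\theta_i).
\end{equation}
If $\theta_i>1/2$, then $E(\theta_i)>M_0$, and~(\ref{eq:compl}) fails. Hence $\theta\in[0,1/2]^l$ in every run. The corresponding solution of the game satisfies
\[\phi_i(0)=\varkappa\theta_i,\qquad\text{where }\varkappa\triangleq8e^{-3/8}>4.\]

Now let $f$ be given. Define $v:I^k\times I^l\to\R^l$ by
\[v(x,\theta)\triangleq f\bigl(x,\min\{\varkappa\theta,1\}\bigr)-\varkappa\theta,\]
where the minimum is taken coordinatewise. Let $\xi$ be given for $v$ by Proposition~\ref{prop:program}. An algorithm for $f$ yields one for $v$, which gives the last assertion of the theorem. Fix $x\in I^k$. By Propositions~\ref{prop:program} and~\ref{prop:execution}, for each $\theta\in[0,1/2]^l$ exactly one family of controls of the driven gates satisfies~(\ref{eq:rule}) for these gates, and along it
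\begin{equation}\label{eq:signs}
\sgn\Omega_i(3)=\sgn v_i(x,\theta).
\end{equation}
So the runs are in one-to-one correspondence with the points $\theta\in[0,1/2]^l$ that satisfy~(\ref{eq:compl}).

Let $\theta$ be such a point. If $\theta_i>1/4$, then $\varkappa\theta_i>1$ and $v_i(x,\theta)<0$. By~(\ref{eq:ptheta}) and~(\ref{eq:signs}) this gives $p_{\gamma_i}(\theta_i)<0$, contrary to~(\ref{eq:compl}). Thus $\theta_i\leq1/4$ and $E(\theta_i)=0$. Conditions~(\ref{eq:compl}) now say that $v_i(x,\theta)\leq0$, with equality if $\theta_i>0$. If $\theta_i=0$, then $v_i(x,\theta)\geq0$ because $f_i\geq0$. Hence $v(x,\theta)=0$. It follows that $\varkappa\theta\in I^l$ and $f(x,\varkappa\theta)=\varkappa\theta$.

Conversely, let $y\in\Fix f(x,\cdot)$ and $\theta\triangleq y/\varkappa$. Then $\theta\in[0,1/4)^l$ and $v(x,\theta)=0$. So $p_{\gamma_i}(\theta_i)=0$ for all $i$, and~(\ref{eq:compl}) holds.
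\end{proof}

\begin{remark}
Each player of $\Gamma_{k,l}$ makes at most one decision that matters. At an exponential time, she either enters an activity consisting of two stages or declines to enter. In the solutions described by Theorem~\ref{th:universal}, her preference is strict except at countably many times. Thus the large sets of solutions obtained below do not come from randomization by indifferent players.
\end{remark}

\section{Dependence of the values on the initial distribution}\label{sect:dependence}
To characterize the sections, we have to pass from the infinite-dimensional fixed point problem of an arbitrary game to a problem whose dimension depends only on $k$ and $l$. This is done by the following statement, which is proved in the Appendix.

\begin{proposition}\label{prop:reduction}
Let $\mathcal{K}$ be a nonempty compact convex subset of a Hilbert space. Let $\Phi:I^k\times\mathcal{K}\rightrightarrows\mathcal{K}$ have a closed graph and nonempty convex values, and let $\pi:I^k\times\mathcal{K}\to I^L$ be continuous, where $L\geq k+3$. Then there is a continuous $f:I^k\times[-1,2]^L\to[-1,2]^L$ such that
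\[\Fix f(x,\cdot)=\{\pi(x,\alpha):\alpha\in\Phi(x,\alpha)\}\qquad\text{for all }x\in I^k.\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Let $\Gamma^*_{k,l}$ be the game $\Gamma_{k,L}$ in which the terminal reward of each state $i\leq L$ is replaced with $3\sigma(i,m)-\sum_jm_j$. These states can be neither entered nor left. So the only effect of this change is to replace $\phi_i$ with $3\phi_i-1$ for $i\leq L$. If (ii) holds, we conjugate $f$ by the coordinatewise map $y\mapsto3y-1$ from $I^L$ onto $[-1,2]^L$ and apply Theorem~\ref{th:universal}. This gives (iii). The implication (iii)$\Rightarrow$(i) is immediate.

Assume (i). We use control measures, as in the existence proof of~\cite{Av21}. Let $\mathcal{K}$ be the set of $d$-tuples of measures on $[0,T]\times U$ whose first marginal is the Lebesgue measure. By disintegration, its elements are the relaxed strategies on $[0,T]$. This set is convex and compact in the narrow topology. The integrals of a dense sequence of continuous functions, suitably scaled, embed it affinely and homeomorphically into $\ell^2$.

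For $x\in I^k$ and $\alpha\in\mathcal{K}$, let $m[x,\alpha]$ equal $m_0(x)$ on $[0,t_0(x)]$ and solve~(\ref{eq:K}) with the strategy $\alpha$ on $[t_0(x),T]$. Let $\phi[x,\alpha]$ solve~(\ref{eq:B}) for this flow on the whole of $[0,T]$. Both functions depend continuously on $(x,\alpha)$ in the uniform norm. Indeed, they are uniformly bounded and uniformly Lipschitz in time. Along a convergent sequence of arguments, every uniform limit satisfies the limiting integral equations. Here narrow convergence applies to integrals over time intervals because the first marginal has no atoms. By (C3), the limiting equations have a unique solution.

Let $\Phi(x,\alpha)$ be the set of $\beta\in\mathcal{K}$ such that
\[\sum_{i=1}^d\int\Bigl[H_i(t,m(t),\phi(t))-\sum_{j=1}^dQ_{i,j}(t,m(t),u)\phi_j(t)-g(t,i,m(t),u)\Bigr]\beta_i(d(t,u))=0,\]
where $m=m[x,\alpha]$ and $\phi=\phi[x,\alpha]$. The integrands are continuous and nonnegative, and they vanish exactly at the maximizers in~(\ref{eq:H}). Hence $\Phi$ has a closed graph and convex values. The values are nonempty because the maximizers admit a measurable selection.

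If $\alpha\in\Phi(x,\alpha)$, the restriction of $(\phi[x,\alpha],m[x,\alpha])$ to $[t_0(x),T]$ is a solution with initial data $(t_0(x),m_0(x))$. Every such solution arises in this way, since the strategy on $[0,t_0(x)]$ does not affect $m[x,\alpha]$ and can be chosen optimal.

Let $\pi(x,\alpha)$ consist of the first $l$ coordinates of $\phi[x,\alpha](t_0(x))$, each projected onto $I$, followed by $L-l$ zeros. At fixed points of $\Phi(x,\cdot)$ this projection changes nothing, because $F(x)\subset I^l$. Proposition~\ref{prop:reduction} now gives (ii).
\end{proof}

We conclude with three consequences. In the first one, the assumptions on the horizon and on the values can always be met by rescaling time and normalizing the rewards.

\begin{corollary}\label{cor:all}
Fix $d$, and let $\mathcal{W}_*$ and $\iota$ correspond to $\Gamma^*_{d+1,d}$. For every game with $d$ states and $T=1$ whose maximal value multifunction $\mathcal{W}$ takes values in $I^d$, there is $\xi\in I$ such that
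\[\mathcal{W}(t_0,m_0)=\mathcal{W}_*^d\bigl(0,\iota(\xi,t_0,m_0)\bigr)\qquad\text{for all }(t_0,m_0)\in I\times\Sigma^d.\]
\end{corollary}
\begin{proof}
The composition of $\mathcal{W}$ with the nearest point retraction of $I^{d+1}$ onto $I\times\Sigma^d$ is a section. Apply Theorem~\ref{th:sections}.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $F:I^k\rightrightarrows I^l$ have a closed graph and a continuous selection. Then, in the game $\Gamma_{k,l}$, there is $\xi$ such that $F(x)=\mathcal{W}^l(0,\iota(\xi,x))$ for all $x$, and each point of $F(x)$ comes from exactly one solution. In particular:
\begin{enumerate}[label=(\alph*)]
\item every nonempty compact subset of $I^l$ equals $\mathcal{W}^l(0,m_0)$ for some $m_0$;
\item for every continuous $\varphi:I^k\to I^l$ there is $\xi$ such that, for each $x$, the solution with initial data $(0,\iota(\xi,x))$ is unique and satisfies $(\phi_1(0),\ldots,\phi_l(0))=\varphi(x)$.
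\end{enumerate}
\end{corollary}
\begin{proof}
Let $\mathcal{F}$ be the graph of $F$, and let $\varphi$ be a continuous selection. Put
\[f(x,y)\triangleq y+\min\{1,\dist((x,y),\mathcal{F})\}\,(\varphi(x)-y).\]
Then $f$ takes values in $I^l$ and $\Fix f(x,\cdot)=F(x)$. Apply Theorem~\ref{th:universal}.
\end{proof}

Thus, even on a segment of initial distributions along which the solution is unique, the value of an elementary game can be nowhere differentiable and can violate any prescribed modulus of continuity.

\begin{corollary}
For the fixed game $\Gamma_{0,1}$, no algorithm decides, given a rational $m_0$, whether the solution with initial data $(0,m_0)$ is unique. Likewise, no algorithm returns, for every rational $m_0$, a rational number at distance at most $1/3$ from $\mathcal{W}^1(0,m_0)$.
\end{corollary}
\begin{proof}
Run the $n$-th Turing machine on the input $n$. Put $\varepsilon_n\triangleq2^{-s}$ if it halts at step $s$ with output $1$, put $\varepsilon_n\triangleq-2^{-s}$ if it halts at step $s$ with another output, and put $\varepsilon_n\triangleq0$ if it never halts. The functions $f_n(y)\triangleq\min\{1,(y+\varepsilon_n)_+\}$ are computable uniformly in $n$. In the three cases their sets of fixed points are $\{1\}$, $\{0\}$ and $I$, respectively. By Theorem~\ref{th:universal}, the first algorithm would decide the halting problem. The second would give a total computable function equal to $0$ when $\varepsilon_n>0$ and to $1$ when $\varepsilon_n<0$. Evaluating this function at its own index gives a contradiction.
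\end{proof}

\section*{Appendix. Reduction of a fixed point problem to finitely many variables}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Here we prove Proposition~\ref{prop:reduction}. We first replace the fixed point problem with a locally finite system of scalar equations, using a partition of unity as in Cellina's approximation theorem~\cite{Cellina}. We then eliminate the unknowns one at a time. The elimination is a version of the general position argument behind Freudenthal's suspension theorem~\cite{Freudenthal}. Apart from the data of Proposition~\ref{prop:reduction}, the notation below is local to the Appendix.

\begin{lemma}\label{lm:elimination}
Let $D\subset\R^n$, where $n<2L-2$. Let $\{D_j\}_{j\geq1}$ be a locally finite family of relatively open subsets of $D$ whose closures in $D$ are compact. Put $\mathcal{C}\triangleq[-1,2]^{\mathbb{N}}$. Suppose that the functions $a:D\times\mathcal{C}\to\R^L$ and $c_j:D\times\mathcal{C}\to\R$ of the variables $(z,q)$ satisfy the following conditions.
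\begin{enumerate}[label=(\arabic*)]
\item Locally in $z$, each of them is a Lipschitz function of $z$ and of finitely many coordinates of $q$.
\item If $z\notin D_j$, then $a(z,\cdot)$ and the functions $c_i(z,\cdot)$, $i\neq j$, do not depend on $q_j$.
\item $c_j<0$ when $q_j=-1$, and $c_j>0$ when $q_j=2$.
\item The functions $a,c_1,c_2,\ldots$ have no common zero.
\end{enumerate}
Then there is a continuous $\tilde a:D\to\R^L\setminus\{0\}$ such that $\dist(\tilde a(z),a(z,\mathcal{C}))\leq1$ for all $z\in D$.
\end{lemma}
\begin{proof}
We use the following consequence of (1)--(3) and the intermediate value theorem. For a given $(z,q)$, we can change the coordinates $q_j$ with $z\notin D_j$ so that all the corresponding $c_j$ vanish, without changing the values of $a$ and of the other $c_i$. We call this \emph{adjustment}.

Let us eliminate $q_1$. Choose $N\geq1$ such that $\overline{D}_1\cap D_j=\varnothing$ for $j>N$, and put $b\triangleq(a,c_2,\ldots,c_N)$. For $z\in\overline{D}_1$, the functions $b$ and $c_1$ depend only on $z$ and $q_1,\ldots,q_N$. Let $\chi$ be a Lipschitz function on $D$ that is positive on $D_1$ and zero elsewhere. For $\varepsilon_+,\varepsilon_-\in\R^{L+N-1}$, replace $b$ with
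\[b^\varepsilon\triangleq b+\chi\cdot\bigl((c_1)_+\,\varepsilon_++(-c_1)_+\,\varepsilon_-\bigr).\]
This preserves (1) and (2). It preserves (4) because $b^\varepsilon=b$ wherever $c_1=0$. By compactness, it also preserves (3) if $\varepsilon_\pm$ are small. Consider the compact sets
\[Z_\pm\triangleq\{z\in\overline{D}_1:\ b^\varepsilon(z,q)=0\text{ and }\pm c_1(z,q)\geq0\text{ for some }q\}.\]
If $z\in\overline{D}_1$ and $b^\varepsilon(z,q)=0$, then $z\in D_1$ and $c_1(z,q)\neq0$, since otherwise adjustment would give a common zero. Therefore, if $z\in Z_+\cap Z_-$, then
\[(\varepsilon_+,\varepsilon_-)=\Bigl(-\frac{b(z,q)}{\chi(z)|c_1(z,q)|},\ -\frac{b(z,q')}{\chi(z)|c_1(z,q')|}\Bigr)\]
for some $q,q'\in[-1,2]^N$ at which the denominators are nonzero. The right-hand side is a locally Lipschitz map from a subset of $\R^{n+2N}$ to $\R^{2(L+N-1)}$. Since $n+2N<2(L+N-1)$, its image has measure zero. Hence $Z_+\cap Z_-=\varnothing$ for some arbitrarily small $\varepsilon_\pm$.

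Fix such $\varepsilon_\pm$. Choose a Lipschitz function $\psi:D\to[-1,2]$ that equals $-1$ on $Z_+$ and $2$ on $Z_-$. Substitute $q_1=\psi(z)$ in the perturbed system and discard $c_1$. The new system, in the unknowns $q_2,q_3,\ldots$, satisfies (1)--(3). Suppose that it has a common zero over a point $z$. If $z\notin D_1$, adjustment of $q_1$ contradicts (4). If $z\in D_1$, then $b^\varepsilon=0$ and $c_1\neq0$ at the corresponding point with $q_1=\psi(z)$. If $c_1>0$ there, then $z\in Z_+$ and $q_1=-1$, contrary to (3). The case $c_1<0$ is symmetric. So the new system also satisfies (4).

Eliminate $q_2,q_3,\ldots$ in the same way. At the $j$-th step, $j\geq1$, choose the perturbation of $a$ to have norm at most $2^{-j}$. This step does not change $a$ outside $D_j$. Every point of $D$ has a neighborhood that meets only finitely many sets $D_j$. On this neighborhood, after finitely many steps, the function $a$ is independent of the remaining unknowns and never changes again. It has no zeros there, by (4) and adjustment. These final values define the required function $\tilde a$.
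\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
The set
\[\mathcal{F}\triangleq\{(x,\pi(x,\alpha)):x\in I^k,\ \alpha\in\Phi(x,\alpha)\}\]
is compact, and it is nonempty by the Fan--Glicksberg fixed point theorem. Put $D\triangleq(I^k\times\R^L)\setminus\mathcal{F}$, and write its points as $z=(x,y)$. For $\omega=(x,y,\alpha)\in D\times\mathcal{K}$, the compact convex set
\[\Xi(\omega)\triangleq\{\pi(x,\alpha)\}\times\Phi(x,\alpha)\]
does not contain $(y,\alpha)$. The multifunction $\Xi$ is upper semicontinuous. Denote open balls in $D\times\mathcal{K}$ by $\mathbb{B}(\omega,r)$. For each $\omega$ we can then choose
\[0<r(\omega)\leq\tfrac14\min\{1,\dist(z,\mathcal{F})\}\]
such that the convex hull of $\Xi(\mathbb{B}(\omega,2r(\omega)))$ does not contain $(y',\alpha')$ for any $(x',y',\alpha')\in\mathbb{B}(\omega,r(\omega))$.

Write $D$ as a locally finite union of countably many compact sets. Cover the product of each of them with $\mathcal{K}$ by finitely many balls $\mathbb{B}(\omega,r(\omega))$ centered in that product. We obtain a cover of $D\times\mathcal{K}$ by balls with centers $\omega_j=(z_j,\alpha_j)$ and radii $r_j$, such that each compact subset of $D$ contains $z_j$ for only finitely many $j$. By the bound on the radii, the sets
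\[D_j\triangleq\{z\in D:|z-z_j|<2r_j\}\]
form a locally finite family and have compact closures in $D$.

Let $\rho_j(\omega)$ be the functions $(r_j-|\omega-\omega_j|)_+$ divided by their sum. They form a locally Lipschitz partition of unity. Choose $(y_j,\beta_j)\in\Xi(\omega_j)$. We claim that, for all $\omega=(x,y,\alpha)\in D\times\mathcal{K}$,
\begin{equation}\label{eq:nofix}
\sum_j\rho_j(\omega)\,(y_j,\beta_j)\neq(y,\alpha).
\end{equation}
Indeed, among the indices $j$ with $\rho_j(\omega)>0$, let $i$ have the largest radius. All the corresponding centers $\omega_j$ lie in $\mathbb{B}(\omega_i,2r_i)$, and $\omega\in\mathbb{B}(\omega_i,r_i)$. So~(\ref{eq:nofix}) follows from the choice of $r_i$.

Let $\chi_j$ be a Lipschitz function on $D$ that equals $1$ for $|z-z_j|\leq r_j$ and vanishes outside $D_j$. Let $\alpha(z,q)$ be the point of $\mathcal{K}$ nearest to $\sum_j\chi_j(z)q_j\beta_j$. Put
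\[a(z,q)\triangleq\sum_j\rho_j(z,\alpha(z,q))\,y_j-y,\qquad c_j(z,q)\triangleq q_j-\rho_j(z,\alpha(z,q)).\]
The nearest point projection is Lipschitz, so conditions (1)--(3) of Lemma~\ref{lm:elimination} hold. At a common zero we would have $\chi_jq_j=\rho_j$ for all $j$. This gives $\alpha(z,q)=\sum_j\rho_j\beta_j$ and $y=\sum_j\rho_jy_j$, contrary to~(\ref{eq:nofix}). So (4) holds too. Finally, $n=k+L<2L-2$ because $L\geq k+3$.

Let $\tilde a$ be given by Lemma~\ref{lm:elimination}. Since $y+a(z,q)\in I^L$, we have $y+\tilde a(x,y)\in[-1,2]^L$. On $I^k\times[-1,2]^L$, put $f(x,y)\triangleq y$ if $(x,y)\in\mathcal{F}$, and otherwise
\[f(x,y)\triangleq y+\min\{1,\dist((x,y),\mathcal{F})\}\,\tilde a(x,y).\]
By convexity, $f$ takes values in $[-1,2]^L$. It is continuous because $\tilde a$ is bounded for $y\in[-1,2]^L$. Since $\tilde a$ has no zeros, $f(x,y)=y$ if and only if $(x,y)\in\mathcal{F}$.
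\end{proof}

\end{document}
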